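\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\pr{\mathrm{pr}}
\def\var{\mathrm{var}}
\def\cov{\mathrm{cov}}
\def\id{\mathrm{id}}
\def\trans{^{\rm T}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\R{\mathbb R}
\def\calH{\mathcal H}
\def\calO{\mathcal O}
\def\calL{\mathcal L}
\def\calF{\mathcal F}
\def\calS{\mathcal S}
\def\calG{\mathcal G}
\def\calC{\mathcal C}
\def\eps{\epsilon}

\begin{document}

\title{Continuous Coding-Invariant Estimands in Randomized Trials with One-Sided Noncompliance Are Rate-Free Only If They Are Marginal}
\author{Claude}
\date{Autonomous unpublished manuscript}
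\maketitle

\begin{abstract}
\noindent
In a randomized trial with one-sided noncompliance, the complier general causal effect of Tang, Ma and Zhao can be estimated efficiently from nuisance estimators that are merely consistent. We ask which other estimands share this rate-free property. We take a continuous covariate and unrestricted nuisance functions, and allow every identified estimand that does not depend on how the covariate is coded. If such an estimand is continuous, it can be estimated at a guaranteed rate, however slow, only if it is marginal, that is, unchanged when the covariate is discarded. The converse holds for outcomes with finitely many values. If it is continuous and not marginal, its worst-case error is at least of order $\delta^2$ given a nuisance estimate with uniform error $\delta$, and at least of order $n^{-4s/(4s+d)}$ over large H\"older balls of smoothness $s<d/4$. The familiar $n^{-1/4}$ and $d/4$ requirements are therefore necessary for all these estimands. Without continuity, and for finitely many outcome values, the marginal law and the linear span of the conditional laws determine every coding-invariant estimand with a guaranteed rate, up to countably many possibilities. If the assignment probability is unknown and unrestricted apart from overlap, the only continuous coding-invariant causal estimands with a guaranteed rate are constants.
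\end{abstract}

\section{Introduction}\label{sec:intro}

Randomized controlled trials (RCTs) often have one-sided noncompliance: people offered a treatment may decline it, while controls cannot obtain it. The effect among compliers is then identified \citep{imbens1994,abadie2003}. Baseline covariates enter the analysis in two ways. They can improve precision for an estimand that is defined without them. They can also define new estimands, such as an effect extrapolated to the whole population \citep{angrist2013,wang2018}, the gain from targeting the offer, or the predictability of compliance \citep{kennedy2020}.

\citet{tang2025} showed that the nonparametric likelihood of such a trial is identifiable, and hence so are all these quantities. They singled out the complier general causal effect (CGCE), which includes average and quantile effects. Under regularity conditions, their estimator is efficient as soon as the nuisance estimators are $L_2$-consistent, a property they call rate-free. Similar results hold for regression adjustment under full compliance \citep{wager2016} and for conditional moment restrictions \citep{robinson1987,newey1990}. The property is valuable because consistency requires no smoothness \citep{stone1977}. This leaves two questions. Which identified estimands are rate-free? How much must be assumed for the others?

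In the literature, negative answers have been obtained for particular functionals. Arbitrarily slow rates were established by \citet{ritov1990} in two semiparametric problems, by \citet{robins1997} for a mean with unknown selection probabilities, by \citet{antos1999} for the Bayes error, and by \citet{devroye2003} for the residual variance. The smoothness threshold $d/4$ was found for integral functionals and missing data problems by \citet{bickel1988}, \citet{birge1995} and \citet{robins2009}. Lower bounds in terms of black-box nuisance errors were given by \citet{balakrishnan2023} and \citet{jin2025}. These arguments use the form of the functional, usually through a nonvanishing second derivative. In the other direction, nuisance rates slower than $n^{-1/4}$ can suffice under independent noise or a parametric conditional likelihood \citep{mackey2018,bonhomme2024,jms2025}.

In this paper, we treat all \emph{coding-invariant} estimands at once. These are the estimands that do not change when the covariate is replaced by an equally informative function of it. We impose no formula and no differentiability in our lower bounds. The covariate is continuous, of dimension $d$, and the nuisance functions are unrestricted. We call an estimand \emph{marginal} if it does not change when the covariate is discarded. The CGCE is marginal.

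Our first finding is that a continuous coding-invariant estimand that is not marginal has no guaranteed rate of convergence, even pointwise (Theorem~\ref{th:main}). This follows from a result that needs no continuity (Theorem~\ref{th:count}). For finitely many outcome values, that result shows that the marginal law and the conditional moment restrictions that hold account for all coding-invariant estimands with a guaranteed rate, apart from a countable ambiguity. These two sources correspond to the two groups of rate-free results cited above.

Our second finding is a gap. For every continuous coding-invariant estimand that is not marginal, uniform root-$n$ estimation requires black-box nuisance error $O(n^{-1/4})$ (Theorem~\ref{th:box}). Over large H\"older balls it requires smoothness at least $d/4$ (Theorem~\ref{th:holder}). No such estimand can get by with, say, an $n^{-1/6}$ nuisance rate. The explanation is that about $\delta^{-2}$ random perturbations of size $\delta$, each almost undetectable, erase the covariate. One of them must move the estimand by order $\delta^2$.

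Several tools are borrowed. That rapid oscillation imitates averaging underlies \citet{kimeldorf1978} and \citet{robins1997}; \citet{mori2019} discuss the resulting conflict between invariance and weak continuity. The passage from pointwise to piecewise uniform estimation goes back to \citet{lecam1960}, and we use the second moment method of \citet{ingster2003}. To our knowledge, the countability theorem and the chain of recodings behind the gap are new.

The remainder is organized as follows. Section~\ref{sec:setup} gives the setup, and Section~\ref{sec:model} the likelihood and the class of estimands. Section~\ref{sec:free} studies estimation without rate conditions, and Section~\ref{sec:gap} establishes the gap. Section~\ref{sec:disc} concludes. All proofs are in the Supplement at the end of the paper.

\section{Problem Setup}\label{sec:setup}

\subsection{One-sided noncompliance}

We use the setting of \citet{tang2025}. A subject has covariate $X$, binary assignment $Z$, potential outcomes $Y_1,Y_0$, and compliance status $W$, with $W=1$ for a complier and $W=0$ for a nevertaker. The treatment received is $T=ZW$. We observe $n$ independent copies of $(X,Z,T,Y)$.

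\subsection{Assumptions and notation}

Let $p(x)=\pr(Z=1\mid X=x)$ and $q(x)=\pr(W=1\mid X=x)$. The following assumptions hold throughout, except that $p$ is unknown in Section~\ref{sec:obs}.

\begin{assumption}\label{as:obs}
There is no interference, assignment affects the outcome only through the treatment received, and $Y=TY_1+(1-T)Y_0$.
\end{assumption}

\begin{assumption}\label{as:rand}
Given $X$, the assignment $Z$ is independent of $(W,Y_1,Y_0)$. The function $p$ is known, and $p_0\le p\le1-p_0$ for a constant $p_0\in(0,1/2)$.
\end{assumption}

\begin{assumption}\label{as:cov}
$X$ is uniform on $[0,1]^d$, and $q\ge q_0$ for a constant $q_0\in[0,1)$. Given $W=w$ and $X=x$, the outcome $Y_k$ has a density $f_k(\cdot,w,x)$ with respect to a fixed $\sigma$-finite Borel measure $\mu$ on $\R$.
\end{assumption}

Fixing the law of $X$ only strengthens our lower bounds. We say that the outcome is \emph{finite} if $\mu$ is counting measure on a finite set. Estimators may be randomized.

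\section{Likelihood, Invariance, and Estimand}\label{sec:model}

We collect the identified conditional components into one nuisance function,
\[
\eta(x)=\bigl(q(x)f_1(\cdot,1,x),\ q(x)f_0(\cdot,1,x),\ \{1-q(x)\}f_0(\cdot,0,x)\bigr).
\]
It takes values in the set $\calH$ of nonnegative triples $h=(h_1,h_2,h_3)$ in $L_1(\mu)^3$ with $\int h_1=\int h_2=1-\int h_3\ge q_0$. We use the norm $\|h\|=\sum_j\int|h_j|$. Given $X=x$, the density of $(Z,T,Y)$ is $A_x\eta(x)$, where
\begin{align*}
(A_xh)(z,t,y)={}&p(x)z\{t h_1(y)+(1-t)h_3(y)\}\\
&+\{1-p(x)\}(1-z)(1-t)\{h_2(y)+h_3(y)\}.
\end{align*}
In this parametrization the likelihood has the following property.

\begin{itemize}
\item[(L)] $X$ is uniform on $[0,1]^d$, and $\eta$ is an arbitrary measurable function into a closed convex set $\calH$, of finite diameter $D$, in a separable Banach space. Given $X=x$, the rest of the observation has density $A_x\eta(x)$, where $A_x$ is a known linear contraction into $L_1$, measurable in $x$.
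\end{itemize}

Theorems~\ref{th:count}, \ref{th:main}(a), \ref{th:box} and \ref{th:holder} use only (L), and we prove them for every model with this property. Write $P_\eta$ for the law of the sample, $\|\eta\|_r$ for the $L_r$-norm of $x\mapsto\|\eta(x)\|$, and $\bar\eta=E\{\eta(X)\}$. The triple $\bar\eta$ describes the population when the covariate is ignored. We identify elements of $\calH$ with constant functions.

\begin{definition}
An estimand is a real function $\psi(\eta)$. It is \emph{coding-invariant}, or invariant for short, if it depends only on the law of the random element $\eta(X)$. It is \emph{marginal} if $\psi(\eta)=\psi(\bar\eta)$ for every $\eta$. It is \emph{continuous} if it is continuous for $\|\cdot\|_1$.
\end{definition}

Invariance says that $X$ may be replaced by any function of $X$ that determines $\eta(X)$. Thus a one-to-one recoding, or the removal of an irrelevant covariate, has no effect. Because $\calH$ is bounded, continuity for $\|\cdot\|_1$ and for $\|\cdot\|_2$ coincide.

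Table~\ref{tab:ex} lists examples, with $\tau(x)=E(Y_1-Y_0\mid W=1,X=x)$. The last four are continuous when $q_0>0$ and the outcome is bounded. To see that they are not marginal, take two equally likely types of subjects with different values of $q$ and with opposite nonzero values of $\tau$.

\begin{table}[ht]
\centering
\caption{Some coding-invariant estimands.}\label{tab:ex}
\begin{tabular}{llc}
\hline
Estimand & Definition & Marginal\\
\hline
Compliance rate & $E\{q(X)\}$ & yes\\
CGCE & $\tau_1-\tau_0$, $E\{u(Y_k,\tau_k)\mid W=1\}=0$ & yes\\
Extrapolated average effect & $E\{\tau(X)\}$ & no\\
Complier effect heterogeneity & $\var\{\tau(X)\mid W=1\}$ & no\\
Gain from the best targeted offer & $E[q(X)\max\{\tau(X),0\}]$ & no\\
Predictability of compliance & $\var\{q(X)\}$ & no\\
\hline
\end{tabular}
\end{table}

\begin{definition}
An estimand has a \emph{guaranteed rate} if there are estimators $\wh\psi_n$ and positive numbers $r_n\to0$ such that $\wh\psi_n-\psi(\eta)=O_p(r_n)$ under every fixed $\eta$ in the model.
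\end{definition}

This is a weak demand, since $r_n$ may decrease arbitrarily slowly and no uniformity in $\eta$ is required. Suppose that an estimator is root-$n$ consistent whenever certain regression functions are estimated $L_2$-consistently. Inserting the universally consistent estimators of \citet{stone1977} then gives the guaranteed rate $n^{-1/2}$. So an estimand without a guaranteed rate is not rate-free.

\section{Estimation without Rate Conditions}\label{sec:free}

\subsection{A countability theorem}

For a law $\Pi$ on $\calH$, let $\calO(\Pi)$ be the set of all $\eta$ with $\eta(X)\sim\Pi$. We call its elements the codings of $\Pi$. It is a nonempty complete separable metric space under $\|\cdot\|_1$. A subset is \emph{residual} if its complement is a countable union of nowhere dense sets. By Baire's theorem, residual sets are dense.

Two further objects are needed. The \emph{shrinkage path} of $\eta$ is $\eta_t=\bar\eta+t(\eta-\bar\eta)$, $0\le t\le1$. The \emph{span} $\calL(\eta)$ is the smallest closed linear subspace that contains $\eta(X)-\bar\eta$ almost surely.

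\begin{theorem}\label{th:count}
Assume (L), and consider either of the following families of laws on $\calH$:
\begin{itemize}
\item[(a)] the laws of $\eta_t(X)$, $0<t\le1$, for a fixed $\eta$;
\item[(b)] all laws with a given mean and a given finite-dimensional span.
\end{itemize}
For every sequence of real statistics $\wh\psi_n$ there is a countable set $\calC\subset\R$ with the following property. For every $\Pi$ in the family, every $c\notin\calC$ and every $r_n\to0$,
\[
\limsup_{n\to\infty}P_\zeta\bigl(|\wh\psi_n-c|>r_n\bigr)=1
\]
for a residual set of $\zeta\in\calO(\Pi)$. In particular, an invariant estimand with a guaranteed rate takes only countably many values on the family.
\end{theorem}

The proof is in Supplement S2. The last statement also holds within any submodel that is a union of sets $\calO(\Pi)$, because nothing is asked of the estimator elsewhere. It therefore covers semiparametric restrictions on the conditional laws, convex or not.

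For a finite outcome, Theorem~\ref{th:count}(b) says that the pair $(\bar\eta,\calL(\eta))$ determines every invariant estimand with a guaranteed rate, up to countably many possibilities. The next result shows that this pair cannot be reduced.

\begin{proposition}\label{pro:span}
For a finite outcome, $\bar\eta$ and the orthogonal projector onto $\calL(\eta)$ have the guaranteed rate $n^{-1/2}$.
\end{proposition}

Its proof, in Supplement S3, uses the idea of sliced inverse regression \citep{li1991}. Knowing the pair amounts to knowing the marginal law and all restrictions of the form $v\trans\eta(X)=\text{constant}$, which are conditional moment restrictions.

For example, take a binary outcome and the submodel in which $q(X)$ is not constant and $q(X)\tau(X)=\alpha+\beta q(X)$. The slope $\beta$ is not marginal, but it is a smooth function of the projector, so it has a root-$n$ estimator without any smoothness. Its least squares extension $\cov\{q(X)\tau(X),q(X)\}/\var\{q(X)\}$ has no guaranteed rate once the linear relation is dropped. Indeed, it takes a continuum of values among laws with a common interior mean and the largest possible span.

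\begin{remark}
The countable ambiguity is unavoidable. The indicator of $\var\{q(X)\}>c$ can be estimated with error probability tending to zero. The variance of the cell averages of $q$ increases to $\var\{q(X)\}$ as a dyadic partition is refined. It suffices to estimate this variance on about $\log n$ cells and compare the estimate with $c+1/\log n$.
\end{remark}

\subsection{Characterization of rate-free estimands}

Let $\Psi$ be the restriction of $\psi$ to constant functions. By the \emph{covariate-free trial} we mean independent copies of $(Z,T,Y)$ with $p=1/2$ and parameter $h\in\calH$. For a finite outcome, let $e_Y$ be the vector of indicators of the value of $Y$, and put
\[
S=\left(\frac{T}{p(X)}e_Y,\ \left\{\frac{1-Z}{1-p(X)}-\frac{Z-T}{p(X)}\right\}e_Y,\ \frac{Z-T}{p(X)}e_Y\right).
\]
These weights are those of \citet{abadie2003} and of the simple estimator of \citet{tang2025}, and $E(S\mid X)=\eta(X)$. Define
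\[
\varphi(x)=E(S\mid Z=1,X=x)-E(S\mid Z=0,X=x),\qquad S^*=S-\{Z-p(X)\}\varphi(X).
\]

\begin{theorem}\label{th:main}
Let $\psi$ be invariant, and suppose that $t\mapsto\psi(\eta_t)$ is continuous on $[0,1]$ for every $\eta$.
\begin{itemize}
\item[(a)] Under (L), if $\psi$ is not marginal, then for all estimators $\wh\psi_n$ and all $r_n\to0$ there is a fixed $\eta$ such that
\[
\limsup_{n\to\infty}P_\eta\{|\wh\psi_n-\psi(\eta)|>r_n\}=1 .
\]
\item[(b)] Under Assumptions~\ref{as:obs}--\ref{as:cov}, $\psi$ has a guaranteed rate if and only if it is marginal and $\Psi$ has a guaranteed rate in the covariate-free trial. The same equivalence holds for the guaranteed rate $n^{-1/2}$.
\item[(c)] If moreover the outcome is finite and $\Psi$ is continuous, then $\psi$ has a guaranteed rate if and only if it is marginal. If $\psi$ is marginal and $\Psi$ has a continuously differentiable extension to the ambient Euclidean space, then one estimator satisfies, at every $\eta$,
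\[
n^{1/2}\{\wh\psi_n-\psi(\eta)\}=n^{-1/2}\sum_{i=1}^n\nabla\Psi(\bar\eta)\trans(S_i^*-\bar\eta)+o_p(1).
\]
It is semiparametrically efficient, with the law of $X$ treated as unknown, whenever all entries of $\eta(X)$ are positive and $q(X)>q_0$ almost surely.
\end{itemize}
\end{theorem}

The proof is in Supplement S3. The new content is part (a). The estimator in part (c) is the sample-splitting construction of \citet{tang2025} with a universally consistent regression. For finite outcomes and smooth invariant estimands, the theorem leaves two possibilities: efficient root-$n$ estimation without smoothness conditions, or no rate at all.

\begin{remark}[Designated effect modifiers]
An estimand may use the actual values of a subvector $X_0$ of $X$, as subgroup effects do. Regard $\eta$ as a function of the remaining coordinates, with values in the set of $\calH$-valued functions of $x_0$. Property (L) still holds. Thus a continuous estimand that is invariant in the remaining coordinates has a guaranteed rate only if it depends on $\eta$ through $E\{\eta(X)\mid X_0\}$ alone.
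\end{remark}

\subsection{Unknown assignment probability}\label{sec:obs}

\citet{tang2025} proposed observational studies as a direction for further work. Without restrictions on $p$, the rate-free property is lost for every nonconstant estimand in our class.

\begin{corollary}\label{cor:obs}
Let Assumptions~\ref{as:obs}--\ref{as:cov} hold, except that $p$ is an unknown measurable function with values in $[p_0,1-p_0]$. If a continuous invariant estimand $\psi(\eta)$ has a guaranteed rate over all pairs $(p,\eta)$, then it is constant.
\end{corollary}

This extends the impossibility result of \citet{robins1997} from a mean to the whole class. The proof is in Supplement S3.

\section{Rate Requirements for Non-Marginal Estimands}\label{sec:gap}

We next ask how much information about $\eta$ restores the root-$n$ rate. For a set $\calF$ of nuisance functions, define the minimax error
\[
\rho_n(\calF)=\inf\Bigl\{\rho>0:\ \text{some }\wh\psi_n\text{ has }\sup_{\eta\in\calF}P_\eta\{|\wh\psi_n-\psi(\eta)|>\rho\}\le\tfrac14\Bigr\}.
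\]

\subsection{Black-box nuisance estimates}

Following \citet{balakrishnan2023}, suppose that the analyst receives an estimate $\wh\eta$ from an independent source, together with a bound $\delta$ on its error. Let
\[
\rho_{n,r}(\delta)=\sup_{\wh\eta}\rho_n\bigl(\{\eta:\|\eta-\wh\eta\|_r\le\delta\}\bigr).
\]

\begin{theorem}\label{th:box}
Assume (L), and let $\psi$ be invariant and not marginal.
\begin{itemize}
\item[(a)] For all $n$ and all $0<\delta\le D$,
\[
\rho_{n,2}(\delta)\ge\frac{\delta^2}{4D^2}\,\sup_\eta|\psi(\eta)-\psi(\bar\eta)|.
\]
\item[(b)] If $\psi$ is also continuous, there are $c,\delta_0>0$ such that $\rho_{n,\infty}(\delta)\ge c\delta^2$ for all $n$ and all $0<\delta\le\delta_0$.
\end{itemize}
In either case, error $O(n^{-1/2})$ requires $\delta=O(n^{-1/4})$.
\end{theorem}

Part (a) needs no regularity of $\psi$. Part (b) shows that uniform accuracy of $\wh\eta$ does not help. In particular, under (L) no higher-order orthogonalization can weaken the $n^{-1/4}$ requirement for any of these estimands. The proofs are in Supplements S4 and S5.

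\subsection{Smooth nuisance functions}

Write $s=k+\gamma$ with $k$ an integer and $0<\gamma\le1$. The H\"older norm $\|\cdot\|_{C^s}$ is the sum of the uniform norms of the derivatives up to order $k$ and the $\gamma$-H\"older seminorms of the derivatives of order $k$.

\begin{theorem}\label{th:holder}
Assume (L), and let $\psi$ be invariant, continuous and not marginal. For every $0<s<d/4$ there are $R,c>0$ such that, for all large $n$,
\[
\rho_n\bigl(\{\eta:\|\eta\|_{C^s}\le R\}\bigr)\ge c\,n^{-4s/(4s+d)}.
\]
Hence uniform root-$n$ estimation over all H\"older balls of smoothness $s$ requires $s\ge d/4$.
\end{theorem}

Neither exponent can be improved in general. For $\var\{q(X)\}$, the one-step estimator has error $O_p(\delta^2+n^{-1/2})$, and a second-order $U$-statistic attains the rate in Theorem~\ref{th:holder} when the covariate law is known \citep{robins2008}.

The proof in Supplement S5 does not expand $\psi$. It adds a rapidly varying random displacement of size $a$ to the argument of $\eta$. Up to an undetectable correction, this is a recoding, so the estimand stays almost fixed. The data, however, look as if $\eta$ had been smoothed at scale $a$. After order $a^{-2}$ such smoothings $\eta$ is close to $\bar\eta$, where the estimand is different.

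\section{Discussion}\label{sec:disc}

In this paper, we have shown that the rate-free efficiency of the CGCE depends on its being marginal. Among continuous coding-invariant estimands, marginality is necessary for any guaranteed rate, and for finite outcomes it is sufficient. All the others are subject to the $n^{-1/4}$ and $d/4$ requirements. This gives a simple check when planning an analysis: ask whether the estimand would change if the covariate had not been recorded.

Property (L) also holds for two-sided noncompliance with known assignment probability, for trials with several arms, and for nonparametric regression. In regression, for example, Theorems~\ref{th:main}(a), \ref{th:box} and \ref{th:holder} apply to every continuous invariant measure of dependence that vanishes under independence and is not identically zero.

Finally, we note the limits of the results. The gap is not claimed for estimands that use the geometry of the whole covariate space, or for nonconvex conditional models. Theorems~\ref{th:box} and \ref{th:holder} give all components of $\eta$ the same accuracy or smoothness, so they leave room for doubly robust trade-offs between components. Classifying those trade-offs, and finding the analogue of Theorem~\ref{th:count}(b) for infinite-dimensional spans, remain open here.

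\section*{Supplement}

\subsection*{S1\quad A blurring lemma}

\begin{lemma}\label{lem:blur}
Assume (L). Let $B_1,\dots,B_J$ be disjoint boxes of positive volume in $[0,1]^d$, let $\Pi_1,\dots,\Pi_J$ be laws on $\calH$, and let $\eta'$ equal the mean of $\Pi_j$ on each $B_j$. Let $\calS$ be the set of $\eta$ that agree with $\eta'$ outside the boxes and satisfy $\eta(X)\sim\Pi_j$ given $X\in B_j$, for every $j$. Then, for every $n$ and every event $\mathcal E$ determined by the sample and independent randomization,
\[
P_{\eta'}(\mathcal E)\ge\inf_{\eta\in\calS}P_\eta(\mathcal E).
\]
\end{lemma}

\begin{proof}
Since $\calH$ is Polish, there are Borel maps $g_j:[0,1)\to\calH$ that carry the uniform law to $\Pi_j$. Extend them with period one. Cut each $B_j$ along the first coordinate into $K$ slabs of equal width $w_j$, and attach independent uniform variables $U_{jk}$ to the slabs. On slab $k$ of $B_j$ put
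\[
\eta^U(x)=g_j(x_1/w_j+U_{jk}),
\]
and put $\eta^U=\eta'$ outside the boxes. Every realization of $\eta^U$ belongs to $\calS$.

For fixed $x$, the mean of $\eta^U(x)$ is $\eta'(x)$, and values in different slabs are independent. Condition on $X_1,\dots,X_n$, and suppose that no two share a slab. By linearity of $A_x$, the remaining data then have the same law under $E_UP_{\eta^U}$ as under $P_{\eta'}$. Two covariates share a slab with probability at most $n^2/K$. Thus $P_{\eta'}(\mathcal E)\ge E_UP_{\eta^U}(\mathcal E)-n^2/K$. Let $K\to\infty$.
\end{proof}

\subsection*{S2\quad Proof of Theorem~\ref{th:count}}

\emph{Step 1: limits of the statistic.} For any $\eta'$, let $\Lambda(\eta')$ be the set of $c\in\R$ for which
\[
m(c)=\inf_{\eps>0}\liminf_{n\to\infty}P_{\eta'}(|\wh\psi_n-c|\le\eps)>0.
\]
Distinct $c_1,\dots,c_k$ have disjoint neighborhoods, so $\sum_im(c_i)\le1$. Hence $\Lambda(\eta')$ is countable. We will take $\calC$ to be the union of $\Lambda(\eta')$ over a countable set of step functions that depends only on the family.

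\emph{Step 2: category.} Fix $\Pi$ in the family, $c\in\R$ and $r_n\to0$, and suppose that the displayed equality in the theorem does not hold on a residual set. We must show that $c\in\calC$. The codings at which it fails form the union over $N$ of
\[
\calG_N=\{\zeta\in\calO(\Pi):P_\zeta(|\wh\psi_n-c|\le r_n)\ge1/N\text{ for all }n\ge N\}.
\]
Each $\calG_N$ is closed, because the total variation distance between $P_\zeta$ and $P_{\zeta'}$ is at most $n\|\zeta-\zeta'\|_1$. Therefore some $\calG_N$ contains a ball $\{\zeta'\in\calO(\Pi):\|\zeta'-\zeta\|_1<\eps\}$. Its center $\zeta$ may be chosen from any given dense subset of $\calO(\Pi)$.

\emph{Step 3: blurring inside the ball.} Let $B_1,\dots,B_J$ be the dyadic cubes of level $l$. Let $\Pi_j$ be the law of $\zeta(X)$ given $X\in B_j$, let $\zeta_j$ be its mean, and let $\zeta^{(l)}$ equal $\zeta_j$ on $B_j$. Choose $l$ with $\|\zeta-\zeta^{(l)}\|_1<\eps/4$. Take any $\lambda\in(0,1)$ with $\lambda D<\eps/2$, and any laws $\Gamma_1,\dots,\Gamma_J$ on $\calH$ whose average is $\Pi$.

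Suppose that $\zeta'$ has conditional law $(1-\lambda)\Pi_j+\lambda\Gamma_j$ on each $B_j$. Then $\zeta'\in\calO(\Pi)$, and
\[
\|\zeta'-\zeta^{(l)}\|_1\le\|\zeta-\zeta^{(l)}\|_1+\lambda D<3\eps/4 .
\]
So every such $\zeta'$ lies in $\calG_N$. Let $\eta'$ be the step function with values
\begin{equation}\label{eq:step}
\eta'_j=(1-\lambda)\zeta_j+\lambda\int h\,\Gamma_j(dh)\quad\text{on }B_j .
\end{equation}
Lemma~\ref{lem:blur} gives $P_{\eta'}(|\wh\psi_n-c|\le r_n)\ge1/N$ for every $n\ge N$. The function $\eta'$ does not depend on $n$, so $c\in\Lambda(\eta')$. It remains to place $\eta'$ in a fixed countable set. Write $b$ for the common mean of the family.

\emph{Step 4: family (a).} Fix a countable dense set $\mathcal D$ of codings of the law of $\eta(X)$. If $\Pi$ is the law of $\eta_t(X)$, the functions $b+t(\xi-b)$, $\xi\in\mathcal D$, are dense in $\calO(\Pi)$. Take $\zeta$ of this form, and take every $\Gamma_j=\Pi$. Then \eqref{eq:step} reads
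\[
\eta'=b+(1-\lambda)t\,(\xi^{(l)}-b).
\]
Choose $\lambda$ so that $(1-\lambda)t$ is rational. There are only countably many functions of this form.

\emph{Step 5: family (b).} Identify the common span with $\R^k$ by a fixed basis. If $k=0$, then $\eta'=b$. Otherwise, the covariance matrix $\Sigma$ of $h-b$ under $\Pi$ is nonsingular, by minimality of the span. For small $z_1,\dots,z_J\in\R^k$ with sum zero, put
\[
\Gamma_j(dh)=\{1+z_j\trans\Sigma^{-1}(h-b)\}\,\Pi(dh).
\]
These are probability laws because $\calH$ is bounded. Their average is $\Pi$, and their means are $b+z_j$. Thus $\eta'_j-b=(1-\lambda)(\zeta_j-b)+\lambda z_j$. As the $z_j$ vary, these vectors cover a nonempty relatively open subset of $\{(y_1,\dots,y_J)\in(\R^k)^J:\sum_jy_j=0\}$. Rational points are dense in this space, so we may take every $\eta'_j-b$ rational. There are only countably many such dyadic step functions.

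Finally, if $\wh\psi_n-\psi=O_p(r_n)$ at every coding of $\Pi$, apply the result with $r_n^{1/2}$. The value of $\psi$ at $\Pi$ must belong to $\calC$. \qed

\subsection*{S3\quad Proofs of Proposition~\ref{pro:span}, Theorem~\ref{th:main} and Corollary~\ref{cor:obs}}

\begin{proof}[Proof of Proposition~\ref{pro:span}]
The vector $S$ is bounded, so its sample mean $\bar S$ is root-$n$ consistent for $\bar\eta$. Enumerate all dyadic cubes as $B_1,B_2,\dots$, and put
\[
v_k=E\{(S-\bar\eta)I(X\in B_k)\},\qquad V=\sum_k2^{-k}v_kv_k\trans .
\]
A vector $u$ is orthogonal to all $v_k$ if and only if $u\trans\{\eta(X)-\bar\eta\}=0$ almost surely. Hence $V$ has range $\calL(\eta)$. The sample versions $\wh v_k=n^{-1}\sum_i(S_i-\bar S)I(X_i\in B_k)$ are bounded and satisfy $E|\wh v_k-v_k|=O(n^{-1/2})$ uniformly in $k$. The resulting matrix therefore satisfies $\wh V-V=O_p(n^{-1/2})$. By the Weyl and Davis--Kahan inequalities, the projector onto the eigenvectors of $\wh V$ with eigenvalues above $n^{-1/4}$ has error $O_p(n^{-1/2})$.
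\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) Choose $\eta$ with $\psi(\eta)\ne\psi(\bar\eta)$. By the intermediate value theorem, $\psi(\eta_t)$ takes uncountably many values for $0<t\le1$. One of them lies outside the set $\calC$ of Theorem~\ref{th:count}(a). A residual set of codings of the corresponding law then has the stated property.

(b) Suppose that $\psi$ has a guaranteed rate. It is marginal by (a). In a covariate-free trial of size $n$, each arm has at least $\lfloor n/3\rfloor$ subjects with probability tending to one. Generate $\lfloor n/3\rfloor$ pairs $(X,Z)$ from the known design, and attach to each the next unused response $(T,Y)$ from arm $Z$. This is a sample from the model with $\eta\equiv h$, so $\Psi$ has a guaranteed rate.

Conversely, keep a subject with probability $p_0/p(X)$ if $Z=1$, and with probability $p_0/\{1-p(X)\}$ if $Z=0$. Each subject is kept with probability $2p_0$. After $X$ is discarded, the kept subjects form a covariate-free trial with parameter $\bar\eta$. Apply the estimator of $\Psi$ to the first $\lfloor p_0n\rfloor$ of them, which are available with probability tending to one. Both reductions preserve the rate $n^{-1/2}$.

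(c) For a finite outcome, $\calH$ is compact, so a continuous $\Psi$ is uniformly continuous. Evaluating $\Psi$ at the point of $\calH$ nearest to $\bar S$ gives a guaranteed rate for any marginal $\psi$. Necessity is part (a).

For the expansion, note that $\varphi$ is the regression on $X$ of the bounded vector $S\{Z-p(X)\}/[p(X)\{1-p(X)\}]$. By \citet{stone1977}, its $k$-nearest-neighbor estimator $\wh\varphi$, with $k\to\infty$ and $k/n\to0$, is $L_2$-consistent under every law. Split the sample in two, and let $\wh b$ be the average of $S_i-\{Z_i-p(X_i)\}\wh\varphi(X_i)$, with $\wh\varphi$ fitted on the half not containing $i$. Given one half, the terms $\{Z_i-p(X_i)\}(\wh\varphi-\varphi)(X_i)$ in the other half are independent, with mean zero and variance $o_p(1)$. Thus $\wh b=n^{-1}\sum_iS_i^*+o_p(n^{-1/2})$, and the delta method applies to $\wh\psi_n=\Psi(\wh b)$.

With $\varphi$ held fixed, $S^*$ is bounded and unbiased for $\bar\eta$ under every law. Hence $S^*-\bar\eta$ is a gradient of $\bar\eta$. Under the positivity condition, the tangent space consists of the mean-zero square-integrable $g$ with $E(g\mid X,Z)=E(g\mid X)$. Since $E(S^*\mid X,Z)=\eta(X)$, the gradient lies in this space and is efficient.
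\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:obs}]
Taking $p=1/2$ in Theorem~\ref{th:main}(a) gives $\psi(\eta)=\Psi(\bar\eta)$. For $h\in\calH$, write $g_1(h)=(h_1,h_3)$ and $g_0(h)=h_2+h_3$ for the response densities in the two arms.

Suppose that $g_0(h)=g_0(h')$, and let $\chi(t)=\Psi\{th+(1-t)h'\}$. Consider all pairs $(p,\eta)$ with $\eta(x)=\pi(x)h+\{1-\pi(x)\}h'$ and $0\le\pi\le1$. The observed conditional density is $p\pi g_1(h)+p(1-\pi)g_1(h')$ on $Z=1$, and $(1-p)g_0(h)$ on $Z=0$. It is linear in the vector $(p\pi,\ p(1-\pi),\ 1-p)$, which ranges over a closed convex subset of the simplex. So (L) holds for this new nuisance function. The estimand $\chi[E\{\pi(X)\}]$ is invariant and continuous in the new model, because $p\ge p_0$. By Theorem~\ref{th:main}(a) it is marginal there, which means that
\[
\chi[E\{\pi(X)\}]=\chi\left[\frac{E\{p(X)\pi(X)\}}{E\{p(X)\}}\right].
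\]
Let $\pi$ be the indicator of a set of probability $t\in(0,1)$, and let $p=1/2+\eps\pi$. As $\eps$ varies near zero, the argument on the right covers a neighborhood of $t$. Hence $\chi$ is constant on $(0,1)$, and continuity gives $\Psi(h)=\Psi(h')$. The same argument, with the arms exchanged, applies when $g_1(h)=g_1(h')$.

For arbitrary $h,h'$, put $g=g_0(h)$ and $g'=g_0(h')$. Consecutive members of the chain
\[
h,\quad(g',g,0),\quad(g',g',0),\quad h'
\]
agree in one arm. Therefore $\Psi(h)=\Psi(h')$.
\end{proof}

\subsection*{S4\quad Proof of Theorem~\ref{th:box}(a)}

Fix $\eta$, let $\Pi$ be the law of $\eta(X)$, and let $\rho>\rho_{n,2}(\delta)$. Cut $[0,1]^d$ into $N=\lceil D^2/\delta^2\rceil$ equal slabs. Let $\zeta_k$ have conditional law $\Pi$ on each of the first $k$ slabs and equal $\bar\eta$ on the others. Then $\psi(\zeta_0)=\psi(\bar\eta)$ and $\psi(\zeta_N)=\psi(\eta)$.

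Take an estimator $\wh\psi_n$ that is within $\rho$ of $\psi$ with probability at least $3/4$ throughout the $\delta$-ball around $\zeta_k$. Apply Lemma~\ref{lem:blur} to $\eta'=\zeta_k$, with the single box equal to slab $k+1$ and the law $\Pi$. Every member of $\calS$ lies within $L_2$-distance $D/N^{1/2}\le\delta$ of $\zeta_k$ and has estimand $\psi(\zeta_{k+1})$. Under $\zeta_k$, therefore, each of the events $|\wh\psi_n-\psi(\zeta_k)|\le\rho$ and $|\wh\psi_n-\psi(\zeta_{k+1})|\le\rho$ has probability at least $3/4$. They intersect, so $|\psi(\zeta_{k+1})-\psi(\zeta_k)|\le2\rho$. Summing over $k$ gives
\[
|\psi(\eta)-\psi(\bar\eta)|\le2N\rho\le4D^2\rho/\delta^2,
\]
which proves the claim. \qed

\subsection*{S5\quad Proofs of Theorems~\ref{th:box}(b) and \ref{th:holder}}

We use the bounded differences inequality \citep{mcdiarmid1989}. If a function $f$ of $K$ independent variables changes by at most $\kappa$ when one variable is changed, then
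\begin{equation}\label{eq:mcd}
E\exp\{u(f-Ef)\}\le\exp(u^2K\kappa^2/8),\qquad
\pr(|f-Ef|>t)\le2\exp\{-2t^2/(K\kappa^2)\}.
\end{equation}
In this section, $x_1$ is the first coordinate of $x$, and $U$ is uniform on $[0,1]$. Constants $C$ do not depend on $a$, $M$, $n$ or the step $j$ introduced below.

\begin{lemma}\label{lem:jitter}
Let $0<a\le1/2$, let $M\ge3$ be an integer, and put $K=M^d$. There are a random smooth function $\omega$ on $\R^d$, with period one in each coordinate, and a random map $G:\R\to\R$, both determined by $K$ independent variables, with the following properties.
\begin{itemize}
\item[(i)] For every $x$, $\omega(x)$ has the law of $a\cos(2\pi U)$. Changing one variable changes $\omega$ on a subset of $[0,1]^d$ of volume at most $3^d/K$.
\item[(ii)] For every realization, $\|\omega\|_\infty\le a$ and $\|G-\id\|_\infty\le a$. Moreover, $x_1+\omega(x)$ and $G(x_1)$ have the same law modulo one when $x$ is uniform on $[0,1]^d$.
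\item[(iii)] With probability at least $9/10$, $\|G-\id\|_\infty\le C(K^{-1}\log K)^{1/2}$.
\item[(iv)] Fix $s>0$. If $a\le M^{-s}$ and $M$ is large enough, then $\|\omega\|_{C^s}\le C$ and $\|G-\id\|_{C^s}\le C$ for every realization.
\end{itemize}
\end{lemma}

\begin{proof}
Take a smooth function $\beta$ that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$. Let $U_k$, $k\in\{0,\dots,M-1\}^d$, be independent uniform variables, extended to $k\in\mathbb Z^d$ with period $M$. Put
\[
\omega(x)=a\cos\Bigl\{2\pi\sum_{k\in\mathbb Z^d}U_k\,\beta(Mx-k)\Bigr\}.
\]
At each $x$, at most $3^d$ terms are nonzero. They involve distinct variables, and one of them has coefficient one. So the sum is uniform modulo one, and (i) follows. Say that a function $v$ has \emph{size} $(a,M)$ if $\|\partial^\alpha v\|_\infty\le C_\alpha aM^{|\alpha|}$ for every multi-index $\alpha$. By interpolation, such a function has $\|v\|_{C^s}\le CaM^s$. The function $\omega$ has size $(a,M)$.

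Define
\[
F(y)=y+\int_{\R\times[0,1]^{d-1}}\bigl[I\{x_1+\omega(x)\le y\}-I(x_1\le y)\bigr]\,dx .
\]
The integrand vanishes unless $|x_1-y|\le a$. We have $|F(y)-y|\le a$ and $F(y+1)=F(y)+1$. For $y<y'$,
\begin{equation}\label{eq:incr}
F(y')-F(y)=\text{vol}\{x\in\R\times[0,1]^{d-1}:y<x_1+\omega(x)\le y'\}.
\end{equation}
Let $G(u)=\inf\{y:F(y)\ge u\}$. Then $\|G-\id\|_\infty\le\|F-\id\|_\infty$. Both $G$ and $x\mapsto x_1+\omega(x)$ carry Lebesgue measure to $dF$, and both commute with a unit shift of the first coordinate. This proves (ii).

By (i) and Fubini's theorem, $EF(y)=y-E\{a\cos(2\pi U)\}=y$. Since $2a\le1$, changing one $U_k$ changes $F(y)$ by at most $3^d/K$. Apply \eqref{eq:mcd} at $y=i/K$, $i=1,\dots,K$, and take a union bound. Monotonicity of $F$ and periodicity of $F-\id$ then give (iii).

It remains to bound $G-\id$ in (iv). First let $s\le1$. For fixed $x_2,\dots,x_d$, the map $x_1\mapsto x_1+\omega(x)$ is onto $\R$ and has Lipschitz constant at most $1+CaM$. By \eqref{eq:incr}, $F(y')-F(y)\ge(y'-y)/(1+CaM)$. So $G-\id$ is bounded by $a$ and has Lipschitz constant at most $2+CaM$. Its $s$-H\"older seminorm is at most
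\[
(2a)^{1-s}(2+CaM)^s\le C(1+aM^s)\le C.
\]

Now let $s>1$, so that $aM\le M^{1-s}$ is small. If $v:\R\to\R$ has size $(a,M)$, then so does $(\id+v)^{-1}-\id$. To see this, rescale to $\wt v(z)=Mv(z/M)$, which is $O(aM)$ together with each of its derivatives. The function $\wt u=(\id+\wt v)^{-1}-\id$ satisfies $\wt u=-\wt v\circ(\id+\wt u)$. Repeated differentiation, with $|\wt v'|\le1/2$, shows that $\wt u$ and each of its derivatives are $O(aM)$. In the present case, $F$ is the average over $x_2,\dots,x_d$ of the inverses of the increasing maps $x_1\mapsto x_1+\omega(x)$. Hence $F-\id$ has size $(a,M)$. Applying the same fact again, so does $G-\id$.
\end{proof}

We now prove both theorems. Let $\psi$ be invariant, continuous and not marginal.

\emph{Step 1: a smooth starting point.} The map $\eta\mapsto\psi(\eta)-\psi(\bar\eta)$ is continuous and not identically zero. By separability, it is nonzero at a function with finitely many values $h^1,\dots,h^m\in\calH$. By invariance, we may take this function to depend on $x_1$ only. For a function $\theta$ with values in the probability simplex of $\R^m$, we identify $\theta$ with the nuisance function $\sum_\ell\theta_\ell h^\ell$. Replace the coefficient vector of our function by a Fej\'er mean of high order, and mix it slightly with the center of the simplex. We obtain a simplex-valued trigonometric polynomial $\theta(x_1)$ of period one, with all coordinates at least some $c_0>0$, such that
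\[
\Delta=|\psi(\theta)-\psi(\bar\theta)|>0 .
\]

\emph{Step 2: a chain to the mean.} Put $\theta^0=\theta$ and
\[
\theta^{j+1}(x_1)=E\,\theta^j\{x_1+a\cos(2\pi U)\}.
\]
All coordinates of $\theta^j$ are at least $c_0$, and its derivatives obey the same uniform bounds as those of $\theta$. Each step multiplies the $k$th Fourier coefficient by
\[
E\cos\{2\pi ka\cos(2\pi U)\}=1-\pi^2k^2a^2+O(a^4).
\]
For small $a$, this lies in $[0,1-a^2]$ for each of the finitely many $k\ne0$ present in $\theta$. Hence $\|\theta^j-\bar\theta\|_\infty\le C\exp(-ja^2)$. By continuity of $\psi$ at $\bar\theta$, there is a constant $t_0$ such that, for all small $a$ and $N=\lceil t_0/a^2\rceil$,
\begin{equation}\label{eq:total}
|\psi(\theta^N)-\psi(\theta^0)|\ge\Delta/2 .
\end{equation}

\emph{Step 3: two comparisons.} Fix $j$, take $\omega$ and $G$ from Lemma~\ref{lem:jitter}, and put
\[
\theta^\omega(x)=\theta^j\{x_1+\omega(x)\},\qquad\theta^G(x)=\theta^j\{G(x_1)\}.
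\]
By (ii) and invariance, $\psi(\theta^\omega)=\psi(\theta^G)$ for every realization. By (i), $E\theta^\omega(x)=\theta^{j+1}(x_1)$.

To bound distances, consider the experiment in which we observe $X$ and a label $\ell$ drawn with probabilities $\theta_\ell(X)$. Drawing from the density $A_Xh^\ell$ turns this into the actual observation. Total variation distances in the label experiment therefore bound those in the actual one.

On the event in (iii), the $\chi^2$-divergence of one observation under $\theta^G$ from one under $\theta^j$ is at most $CK^{-1}\log K$. For samples of size $n$,
\begin{equation}\label{eq:chi1}
1+\chi^2\le\exp(CnK^{-1}\log K).
\end{equation}
Next compare the mixture over $\omega$ of the sample laws under $\theta^\omega$ with the sample law under $\theta^{j+1}$. If $\omega'$ is an independent copy of $\omega$, then $1+\chi^2=E(1+B)^n\le Ee^{nB}$, where
\[
B=\int_{[0,1]^d}\sum_{\ell=1}^m\frac{(\theta^\omega_\ell-\theta^{j+1}_\ell)(\theta^{\omega'}_\ell-\theta^{j+1}_\ell)}{\theta^{j+1}_\ell}\,dx\ \ge-1 .
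\]
The integrand is at most $Ca^2$ in absolute value. Given $\omega'$, the variable $B$ has mean zero and, by (i), bounded differences $Ca^2/K$. So \eqref{eq:mcd} gives
\begin{equation}\label{eq:chi2}
1+\chi^2\le\exp(Cn^2a^4/K).
\end{equation}
By \eqref{eq:chi1} and \eqref{eq:chi2}, there is a constant $\eps_0>0$ such that both total variation distances are at most $1/10$ whenever
\begin{equation}\label{eq:small}
nK^{-1}\log K\le\eps_0,\qquad n^2a^4/K\le\eps_0 .
\end{equation}

\emph{Step 4: one link of the chain.} Assume \eqref{eq:small}. Let $\calF_j$ be a set that contains $\theta^j$, $\theta^{j+1}$ and all realizations of $\theta^\omega$ and $\theta^G$. Let $\rho>\rho_n(\calF_j)$, and let $\wh\psi_n$ be within $\rho$ of $\psi$ with probability at least $3/4$ throughout $\calF_j$.

Consider a realization in the event of (iii). Under $\theta^j$, the events $|\wh\psi_n-\psi(\theta^j)|\le\rho$ and $|\wh\psi_n-\psi(\theta^G)|\le\rho$ have probabilities at least $3/4$ and $3/4-1/10$. They intersect, so
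\[
|\psi(\theta^\omega)-\psi(\theta^j)|=|\psi(\theta^G)-\psi(\theta^j)|\le2\rho .
\]
Under the mixture, the event $|\wh\psi_n-\psi(\theta^j)|\le3\rho$ thus has probability at least $(9/10)(3/4)$. Under $\theta^{j+1}$ its probability is at least $27/40-1/10>1/4$, so it intersects the event $|\wh\psi_n-\psi(\theta^{j+1})|\le\rho$. We conclude that $|\psi(\theta^{j+1})-\psi(\theta^j)|\le4\rho_n(\calF_j)$. Together with \eqref{eq:total}, this yields
\begin{equation}\label{eq:final}
\max_{0\le j<N}\rho_n(\calF_j)\ge\frac{\Delta}{8N}\ge c\,a^2
\end{equation}
for a constant $c>0$ and all small $a$.

\emph{Step 5: Theorem~\ref{th:box}(b).} By (ii), all the functions in Step 4 lie within uniform distance $C_1a$ of $\theta^j$, for a constant $C_1$. Put $a=\delta/C_1$, and let $\calF_j$ be the uniform ball of radius $\delta$ around $\theta^j$. For any given $n$, condition \eqref{eq:small} holds when $M$ is large enough. Then \eqref{eq:final} is the claim.

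\emph{Step 6: Theorem~\ref{th:holder}.} Put $M=\lceil n^{2/(4s+d)}\rceil$ and $a=\eps M^{-s}$, where $\eps=\min(1,\eps_0^{1/4})$. Then
\[
n^2a^4/K=\eps^4n^2M^{-4s-d}\le\eps_0 .
\]
Since $s<d/4$, the exponent in $K\asymp n^{2d/(4s+d)}$ exceeds one, so $nK^{-1}\log K\to0$. Thus \eqref{eq:small} holds for large $n$. By (iv), the chain rule and the uniform bounds on the derivatives of $\theta^j$, all the functions in Step 4 lie in a H\"older ball whose radius $R$ does not depend on $j$ or $n$. Take every $\calF_j$ to be this ball. Then \eqref{eq:final} gives a lower bound of order $a^2\asymp n^{-4s/(4s+d)}$. \qed

\end{document}
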